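# A Sharp Speed Limit for Sequential Monte Carlo Samplers with Lazy Reversible Moves

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how quickly the targets of a sequential Monte Carlo sampler may change when the moves are given but the backward kernels can be chosen freely. The moves are lazy and reversible, with spectral gap at least $\gamma\le 1/4$. Targets and moves change by a factor of at most $\Gamma$ per step, up to a constant. Existing spectral gap guarantees require $\log\Gamma$ to be of order $\gamma$. We identify the exact worst-case threshold $\Gamma_*$, which satisfies $\log\Gamma_*\sim4\sqrt\gamma$. Below it, there exist backward kernels for which the sampler with resampling has time-uniform asymptotic variance for expectations and estimates the $n$th normalizing constant with $O(n)$ particles. Above it, there is an example in which every choice of backward kernels needs exponentially many particles to estimate that constant. In the same example, the two standard backward kernels fail as soon as $\log\Gamma>16\gamma$, and so does every backward kernel used without resampling. Our kernels come from a transport theorem and are not explicit in general.

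**Keywords:** Backward Kernel, Normalizing Constant, Resampling, Sequential Monte Carlo, Spectral Gap, Transport.

## 1. Introduction

Let $\pi_1,\pi_2,\ldots$ be probability distributions on a common space, where $\pi_n$ is known up to a normalizing constant $Z_n$ and is invariant for a Markov chain Monte Carlo (MCMC) kernel $K_n$. The Sequential Monte Carlo (SMC) sampler of Del Moral, Doucet and Jasra (2006), henceforth DDJ, moves a population of particles with these kernels, weights them and resamples them. Its distinctive ingredient is a sequence of artificial backward kernels $L_n$. These are chosen by the user and enter only through the weights.

DDJ treat the choice of $L_n$ as a way of reducing the variance of the weights. How quickly the targets may change has been studied separately, with the backward kernel fixed at the time reversal of the move. The answer is then governed by the spectral gap $\gamma$ of the moves. For example, Paulin *et al.* (2019) prove stability when $\pi_n/\pi_{n-1}\le\Gamma<(1-\gamma)^{-2}$. This allows a change by a constant factor once per relaxation time $1/\gamma$. Since the backward kernels do not move any particle, one might expect them to leave this time scale unchanged.

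In this paper we show that they can reduce it to $1/\sqrt\gamma$. We consider lazy reversible moves with gap at least $\gamma\le1/4$, such that the measures $\pi_n(\mathrm dx)K_n(x,\mathrm dy)$ change by a factor of at most $\Gamma$ per step in either direction, up to a constant. For this class the critical value of $\Gamma$ is

$$\Gamma_*=\left(\frac{\sqrt{1-\gamma}+\sqrt\gamma}{\sqrt{1-\gamma}-\sqrt\gamma}\right)^{2}.\tag{1}$$

If $\Gamma<\Gamma_*$, some sequence of backward kernels makes the sampler stable, with constants that do not depend on the state space. If $\Gamma>\Gamma_*$, estimating $Z_n/Z_1$ can require exponentially many particles for every such sequence.

The gain comes from combining backward kernels with resampling. A single particle diffuses, but the weights can favour particles whose last step went in a useful direction. The ancestral lines that survive resampling can then travel at a constant speed. Our result concerns what the framework can achieve: like the optimal kernels of DDJ, the kernels obtained here are in general not available in closed form.

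Section 2 sets out the algorithm and the assumptions. Section 3 gives the stability result and the transport theorem behind it, and relates them to earlier work. Section 4 shows on an example that (1) cannot be increased and that neither ingredient suffices alone. The proofs are collected in the Appendix.

## 2. SMC Samplers with Resampling

This Section fixes the notation and recalls the results of DDJ that we need.

### 2.1. Algorithm

The space $(E,\mathcal E)$ is standard Borel. We write $\mu(f)=\int f\,\mathrm d\mu$ and $(\mu\otimes K)(\mathrm dx,\mathrm dy)=\mu(\mathrm dx)K(x,\mathrm dy)$, and $I$ is the identity kernel. A Markov kernel $L_{k-1}$ is *admissible* if the Radon–Nikodym derivative

$$\overline w_k(x,y)=\frac{\pi_k(\mathrm dy)L_{k-1}(y,\mathrm dx)}{\pi_{k-1}(\mathrm dx)K_k(x,\mathrm dy)}$$

exists. The algorithm evaluates the incremental weight $(Z_k/Z_{k-1})\overline w_k$.

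At time 1 it draws $N$ independent particles from $\pi_1$, with empirical measure $\pi_1^N$. At time $k\ge2$ it draws $N$ conditionally independent pairs $(Y_k^{(i)},X_k^{(i)})$ from $\pi_{k-1}^N\otimes K_k$, which amounts to multinomial resampling followed by one move. The probability measure $\pi_k^N$ gives $X_k^{(i)}$ a mass proportional to $\overline w_k(Y_k^{(i)},X_k^{(i)})$. The usual estimate of $Z_n/Z_1$, divided by its true value, is

$$z_n=\prod_{k=2}^n\frac1N\sum_{i=1}^N\overline w_k\big(Y_k^{(i)},X_k^{(i)}\big).$$

It has mean one. We set $z_n=0$ if all the weights vanish at some step.

### 2.2. Asymptotic Variances

For a bounded function $\psi$, define the signed measures $\nu_{k,n}=(\psi\pi_n)L_{n-1}\cdots L_k$, with $\nu_{n,n}=\psi\pi_n$, and put

$$H_{1,n}=\frac{\mathrm d\nu_{1,n}}{\mathrm d\pi_1},\qquad H_{k,n}(x,y)=\frac{\nu_{k,n}(\mathrm dy)L_{k-1}(y,\mathrm dx)}{\pi_{k-1}(\mathrm dx)K_k(x,\mathrm dy)},$$

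$$V_n(\psi)=\operatorname{var}_{\pi_1}(H_{1,n})+\sum_{k=2}^n\operatorname{var}_{\pi_{k-1}\otimes K_k}(H_{k,n}).\tag{2}$$

Suppose that the weights are bounded and positive and that $\varphi$ is bounded. By the central limit theorem in Section 3.4 of DDJ, $\sqrt N\log z_n$ and $\sqrt N\{\pi_n^N(\varphi)-\pi_n(\varphi)\}$ are asymptotically centred normal as $N\to\infty$. Their variances are $V_n(1)$ and $V_n(\varphi-\pi_n(\varphi))$ respectively.

### 2.3. Assumptions

Write $Q_k=\pi_k\otimes K_k$. Let $\gamma\in(0,1/4]$, $D\ge1$ and $\Gamma\ge1$.

**(A1)** For each $k$, $K_k=(I+P_k)/2$ for a $\pi_k$-reversible Markov kernel $P_k$, and $K_k$ has spectral gap at least $\gamma$. That is, $\pi_k(fP_kf)\le(1-2\gamma)\pi_k(f^2)$ whenever $\pi_k(f)=0$.

**(A2)** $Q_k\le D\,\Gamma^{|k-j|}Q_j$ for all $j,k\ge1$.

Taking marginals in (A2) gives $\pi_k\le D\Gamma^{|k-j|}\pi_j$. For lazy Metropolis–Hastings (MH) kernels with a common proposal density $q$, this bound on the targets implies (A2) with $2D$ in place of $D$. Indeed, off the diagonal $Q_k$ has density $\frac12\min\{\pi_k(x)q(x,y),\pi_k(y)q(y,x)\}$, and its diagonal part lies between $\frac12\pi_k\otimes I$ and $\pi_k\otimes I$. A finite sequence is extended by repeating its last term.

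It is convenient to define $\theta>0$ by

$$\cosh\theta=\frac1{1-2\gamma}.$$

Then $\Gamma_*=e^{2\theta}$, $\cosh\theta\le2$ and $2\sqrt\gamma\le\theta\le\sqrt{8\gamma}$. As $\gamma\to0$, $\theta\sim2\sqrt\gamma$.

### 2.4. The Standard Backward Kernels

Section 3.3 of DDJ identifies the best backward kernels in the absence of resampling, and proposes two generic approximations to them.

• *Time reversal.* Under (A1) this is

$$L_{k-1}=K_k.\tag{3}$$

It gives the weights of annealed importance sampling (Neal, 2001).

• *Locally optimal kernel.* The variance of the single weight $\overline w_k$ under $\pi_{k-1}\otimes K_k$ is minimized by

$$L_{k-1}(y,\mathrm dx)=\frac{\pi_{k-1}(\mathrm dx)K_k(x,\mathrm dy)}{\pi_{k-1}K_k(\mathrm dy)}.\tag{4}$$

Neither choice controls where the measures $\nu_{k,n}$ in (2) are located. These measures start from $\pi_n$ and are carried back in time by the kernels $L_k$. If they cannot keep up with the targets, the early terms of (2) become large.

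## 3. Backward Kernels for Rapidly Changing Targets

We now state the main result and describe the construction on which it rests.

### 3.1. Stability below the Threshold

**Proposition 3.1.** *Assume (A1) and (A2) with $\Gamma\le\Gamma_*^{1-\epsilon}$ for some $\epsilon\in(0,1)$. There exist admissible backward kernels $L_1,L_2,\ldots$ and a constant $C$, depending only on $D$ and $\epsilon$, such that the sampler of Section 2.1 satisfies the following for every $n$.*

*(a) $V_n(1)\le Cn$.*

*(b) For every $N\ge1$,*

$$\operatorname{var}(z_n)\le\Big(1+\frac{C}{N\sqrt\gamma}\Big)^{n}-1.$$

*(c) For every bounded $\varphi$,*

$$V_n(\varphi-\pi_n(\varphi))\le C\min\Big\{\gamma^{-3/2}\operatorname{var}_{\pi_n}(\varphi),\ \gamma^{-1}\log(1/\gamma)\,\|\varphi\|_\infty^2\Big\}.$$

*Moreover $0<\overline w_k\le C/\sqrt\gamma$ almost everywhere, and $L_k$ depends only on the targets and moves within $C/\sqrt\gamma$ steps of time $k$.*

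**Remark.** One sequence of kernels serves all horizons, test functions and population sizes. The constant produced by the proof is large, and grows exponentially in $1/\epsilon$.

### 3.2. Flows

A *flow* of length $T$ from $\mu$ to $\pi$ is a sequence $F_1,\ldots,F_T$ of probability measures on $E\times E$ such that $F_k$ has marginals $\mu_{k-1}$ and $\mu_k$, with $\mu_0=\mu$ and $\mu_T=\pi$. A flow defines backward kernels through

$$F_k(\mathrm dx,\mathrm dy)=\mu_k(\mathrm dy)L_{k-1}(y,\mathrm dx).\tag{5}$$

In view of (2), we want short flows between targets whose densities with respect to the moves have small second moments. A spectral gap is enough to provide them.

**Proposition 3.2.** *Let $(\pi,K)$ satisfy (A1) and put $Q=\pi\otimes K$. Let $\mu$ be a probability measure such that, for some $R\ge1$,*

$$\mu(A)\pi(A^c)\le R\,\pi(A)\mu(A^c)\qquad\text{for all }A\in\mathcal E.\tag{6}$$

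*Let $m$ be a positive integer with $\sinh^2(\theta m)\ge90R$, and let $T=m+2$. Then there is a flow $G_1Q,\ldots,G_TQ$ from $\mu$ to $\pi$ whose total density $J=G_1+\cdots+G_T$ satisfies*

$$\|J\|_{L^2(Q)}\le CT,\qquad\|J\|_{L^\infty(Q)}\le CT^2.$$

*Here $C$ depends only on an upper bound for $\theta m$.*

Condition (6) bounds the odds ratio of every event by $R$. The flow has length $\log R/\log\Gamma_*+O(1/\theta)$ for the smallest permitted $m$, and this is the origin of the threshold.

To prove Proposition 3.1, we cut time into blocks of length of order $1/\sqrt\gamma$ and join the targets at the two ends of each block by such a flow. Starting the flow after a random delay spreads the load $J$ evenly over the block, so that each step costs $O(1)$ in (2).

### 3.3. Tempering

Consider the path $\pi^\phi\propto e^{-\phi U}\pi^0$, $\phi\in[0,1]$, where $\sup U-\inf U\le\Lambda$ and $\Lambda\ge1$. Suppose that the lazy MH kernels with a common proposal have gap at least $\gamma$ along the path. Take

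$$n=1+\big\lceil\Lambda/(2\sqrt\gamma)\big\rceil$$

equally spaced values of $\phi$, with one move for each. Proposition 3.1 applies with $D=2$ and $\epsilon=1/2$. For suitable backward kernels and an absolute constant $C$, it gives

$$V_n(1)\le C\Lambda/\sqrt\gamma,\qquad\operatorname{var}(z_n)\le\exp\{C\Lambda/(\gamma N)\}-1.$$

From the same information, the condition of Paulin *et al.* (2019) asks for about $\Lambda/(2\gamma)$ steps. The saving is in the number of sequential steps. We do not claim a saving in the total number $nN$ of moves.

### 3.4. Relation to Earlier Work

The closest result is Theorem 3.1 of Paulin *et al.* (2019), which sharpens a bound of Schweizer (2012). For the weights given by time reversal, it bounds the asymptotic variance by $\operatorname{var}_{\pi_n}(\varphi)/\{1-(1-\gamma)^2\Gamma\}$ when $\pi_k/\pi_{k-1}\le\Gamma<(1-\gamma)^{-2}$. Marion *et al.* (2023) and Le Fay *et al.* (2026) obtain finite-sample guarantees under $\chi^2$ conditions on successive targets, running the moves for at least a mixing or relaxation time per target. Patel *et al.* (2026) describe the limit of very slow schedules without resampling. These results concern explicit weights and do not need (A2). Proposition 3.1 uses (A1), (A2) and the freedom in $L_k$ to reach schedules that they do not cover.

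Backward kernels have been approximated or tuned by Green *et al.* (2020), Doucet *et al.* (2022) and Kim *et al.* (2025), and the kernel (4) is analysed by Syed *et al.* (2024). Bernton *et al.* (2019) use transport ideas in SMC samplers, but modify the forward kernels as well. Square-root gains in the gap are known for lifted chains (Chen *et al.*, 1999; Diaconis *et al.*, 2000) and for quantum annealing algorithms (Somma *et al.*, 2008). Both replace the dynamics, whereas here the moves are unchanged.

Several ideas in the proof are classical. A spectral gap forces neighbourhoods of sets to grow at a rate of order $\sqrt\gamma$ (Brooks, 1981; Alon and Milman, 1985), and the constant (1) is the one that Chebyshev polynomials give for this growth (Chung *et al.*, 1994). Lemma A.1 is a version of this bound that allows an $L^2$ error, which is what lets us control the weights. The separation argument follows Strassen (1965), and random delays are standard in routing (Leighton *et al.*, 1994). Flows are commonly used to bound a gap from below (Sinclair, 1992; Chen *et al.*, 2025), and Proposition 3.2 goes in the opposite direction. The passage from bounded densities to part (b) is a known type of argument; see Cérou *et al.* (2011).

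## 4. Sharpness of the Threshold

In this Section, a single family of examples shows that (1) cannot be increased and separates Proposition 3.1 from the standard algorithms.

### 4.1. Model

Fix $\gamma\in(0,1/4]$ and a speed $v>0$, and put $r=\Gamma_*=e^{2\theta}<14$. On $E=\mathbb Z$, let

$$\pi_k(x)\propto r^{-|x-s_k|},\qquad s_k=\lfloor v(k-1)\rfloor.$$

Let $K_k$ be the nearest-neighbour Barker kernel,

$$K_k(x,x\pm1)=\frac12\,\frac{\pi_k(x\pm1)}{\pi_k(x)+\pi_k(x\pm1)},$$

with the remaining mass at $x$.

### 4.2. Lower Bounds

Here resampling may take place at arbitrary, possibly adaptive, times. It may use any scheme in which the expected number of copies of a particle is $N$ times its normalized weight. We keep the notation $z_n$ for the usual estimate of $Z_n/Z_1$ (DDJ, Section 3.2.1) divided by its true value.

**Proposition 4.1.** *This model satisfies (A1), and it satisfies (A2) with $D=28$ and $\Gamma=\Gamma_*^{\,v}$. Consider the following cases.*

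*(a) $v>1$, the backward kernels are any admissible ones, and $\alpha=v-1$.*

*(b) $\theta<v\le1$, the backward kernels are (3) or (4), and $\alpha=v-\theta$.*

*(c) $v>\theta$, the backward kernels are any admissible ones, there is no resampling, and $\alpha=v-\theta$.*

*In each case, for all $n$ and $N$,*

$$\mathbb P(z_n\ge1/2)\le(N+2)\,\delta_n,\qquad\delta_n=r^{1-\alpha(n-1)/4}+e^{-\alpha^2(n-1)/32}.$$

*In cases (a) and (b), we also have $V_n(1)\ge(1-\delta_n)^2/\delta_n-1$ whenever $\delta_n<1$.*

Case (a) shows that parts (a) and (b) of Proposition 3.1 fail for every $\Gamma>\Gamma_*$, even if $C$ is allowed to depend on $\gamma$ and $\Gamma$.

The condition $v>\theta$ reads $\log\Gamma>2\theta^2$, and $2\theta^2\le16\gamma$. Thus the standard kernels cannot go beyond $\log\Gamma$ of order $\gamma$. By case (c), neither can the optimal kernels of DDJ when they are used without resampling.

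**Remark.** If $v\ge2\theta$ in case (b) or (c), then $\alpha\ge\max(v/2,\theta)$, so $\delta_n\le15\,\Gamma^{-(n-1)/128}$. The required number of particles is then exponential in the total change $(n-1)\log\Gamma$, at a rate that does not depend on $\gamma$.

### 4.3. Illustration

For $v\le1$, good backward kernels can be written down in this model. Take $L_{k-1}=K_k$ when $s_k=s_{k-1}$. Otherwise, let $L_{k-1}$ send $y$ to $y-1$. The weight is $1$ in the first case, and in the second it is

$$\overline w_k(x,y)=\frac{\mathbb I\{y=x+1\}}{K_k(x,x+1)}\le2(1+r)\le30.$$

Whenever the target moves, the sampler therefore keeps only the particles that happened to move with it. Since $\pi_kL_{k-1}=\pi_{k-1}$, we have $H_{k,n}=\overline w_k$ for $\psi=1$ and $k\ge2$. Step 3 of the proof of Proposition 3.1 then gives $\operatorname{var}(z_n)\le(1+30/N)^n-1$. For $\theta<v\le1$, these kernels need $O(n)$ particles, while the locally optimal kernels (4) need exponentially many.

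## 5. Conclusion

The backward kernels of an SMC sampler affect the time scale on which it can follow its targets. Under (A1) and (A2), the worst-case limit on $\log\Gamma$ is at most of order $\gamma$ for the standard choices, and it is exactly $\log\Gamma_*\sim4\sqrt\gamma$ for the best choice.

We have not treated the boundary case $\Gamma=\Gamma_*$ in general, or non-reversible moves. It would be useful to replace the pointwise bound (A2) by a moment condition, which would suit high-dimensional tempering better. The main practical question is for which models the flows of Proposition 3.2 can be approximated at reasonable cost.

## Appendix

**Lemma A.1.** *Let $(\pi,K)$ satisfy (A1) and put $Q=\pi\otimes K$. Let $m>0$ and $c=\cosh(\theta m)$. For a measurable $\tau:E\to[-1,m+1]$, put*

$$A=\{\tau=m+1\},\qquad B=\{\tau>-1\},\qquad\xi(x,y)=(|\tau(x)-\tau(y)|-1)_+.$$

*Then*

$$\pi(A)\pi(B^c)\sinh^2(\theta m)\le15\,\pi(B\setminus A)+50c^6Q(\xi^2).$$

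*Proof.* Put $\kappa=\cosh\theta-1$. Since $\cosh\theta\le2$, we have $\kappa\le\theta$, $\theta^2\le2\kappa$ and $\sinh^2\theta\le3\kappa$. Let

$$\Phi(s)=\sinh\{\theta(\min(s_+,m)-s_0)\},\qquad f=\Phi\circ\tau,$$

where $s_0\in[0,m]$ is chosen, by continuity, so that $\pi(f)=0$. The function $\Phi$ is $\theta c$-Lipschitz and $|\Phi|\le c$.

Let $q(a,b)=a^2+b^2-2ab\cosh\theta$ and $P=2K-I$. By (A1),

$$\int q(f(x),f(y))\,\pi(\mathrm dx)P(x,\mathrm dy)\ge0.\tag{7}$$

The identity $\sinh^2a+\sinh^2b-2\cosh(a-b)\sinh a\sinh b=\sinh^2(a-b)$ gives

$$q(\sinh a,\sinh b)\le\sinh^2\theta\qquad\text{if }|a-b|\le\theta.\tag{8}$$

This is immediate when $ab\ge0$. When $ab<0$, the left side increases with $|a|$, and equality holds once $|a-b|=\theta$.

Define $\Psi=-\kappa f^2$ on $A\cup B^c$ and $\Psi=3\kappa$ on $B\setminus A$. We claim that, for all $x,y$,

$$q(f(x),f(y))\le\Psi(x)+\Psi(y)+10\kappa c^4\xi(x,y)^2.\tag{9}$$

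Suppose first that $x,y\in A\cup B^c$. Then

$$q(f(x),f(y))-\Psi(x)-\Psi(y)=(f(x)-f(y))^2\cosh\theta.$$

This vanishes if both points lie in $A$ or both lie in $B^c$. Otherwise $\xi=m+1$, and it is at most $2\theta^2c^2m^2\le4\kappa c^2\xi^2$.

By symmetry, it remains to treat $y\in B\setminus A$. Let $s'$ be the point of $[\tau(x)-1,\tau(x)+1]$ closest to $\tau(y)$, and put $f'=\Phi(s')$. Then $|f(y)-f'|\le\theta c\xi$ and $|f'-f(x)\cosh\theta|\le\theta c+\kappa c\le2\theta c$. Hence

$$\begin{aligned}q(f(x),f(y))-q(f(x),f')&=(f(y)-f')^2+2(f(y)-f')(f'-f(x)\cosh\theta)\\&\le\theta^2c^2(\xi^2+4\xi)\le2\kappa+10\kappa c^4\xi^2,\end{aligned}$$

where we used $4c^2\xi\le1+4c^4\xi^2$. If $x\in A\cup B^c$, then $f'=f(x)$ and $q(f(x),f')=-2\kappa f(x)^2\le\Psi(x)$. If $x\in B\setminus A$, then $q(f(x),f')\le3\kappa=\Psi(x)$ by (8). As $2\kappa\le\Psi(y)$, this proves (9).

Integrate (9) against $\pi\otimes P\le2Q$ and use (7). This gives

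$$\Delta:=\pi(A)\sinh^2\{\theta(m-s_0)\}+\pi(B^c)\sinh^2(\theta s_0)\le3\pi(B\setminus A)+10c^4Q(\xi^2).$$

The addition formula for $\sinh$ and the Cauchy–Schwarz inequality give

$$\pi(A)\pi(B^c)\sinh^2(\theta m)\le\Delta\big[\pi(A)\cosh^2\{\theta(m-s_0)\}+\pi(B^c)\cosh^2(\theta s_0)\big]\le\Delta(1+\Delta).$$

If $10c^4Q(\xi^2)\le1$, then $1+\Delta\le5$ and the lemma follows. Otherwise the left side is at most $c^2\le10c^6Q(\xi^2)$. ∎

**Proof of Proposition 3.2.** Constants depend only on an upper bound for $\theta m$, which also bounds $R$. Note that (6) implies $\mu\le R\pi$.

Fix bounded measurable functions $u_0,\ldots,u_T$ and put

$$\ell(x,y)=\max_{1\le k\le T}\big(u_{k-1}(x)-u_k(y)\big)_+,\qquad\rho(h)=T^2Q\big(\min(1,\ell/h)^2\big).$$

Steps 1 to 3 bound $\mu(u_0)-\pi(u_T)$ in terms of $\ell$. Step 4 obtains the flow by duality.

*Step 1: level sets.* For real numbers $s<t$, let $h=(t-s)/2$, $A_0=\{u_0\ge t\}$ and $B_0=\{u_T>s\}$. We show that

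$$\mu(A_0)\pi(B_0^c)\le\tfrac16\mu(A_0^c)\pi(B_0)+C\rho(h).\tag{10}$$

Let $\chi(u)=\min\{1,(u-s-h)_+/h\}$ and

$$\tau(x)=\max_{0\le k\le T}\{T\chi(u_k(x))-k\}-1\in[-1,m+1].$$

Define $A$, $B$ and $\xi$ as in Lemma A.1. Clearly $A_0\subset A$.

If $x\in B$, the maximum is attained at some $k<T$ with $u_k(x)>s+h$. Using the index $k+1$ at $y$ gives

$$\tau(x)-\tau(y)\le1+T\min\{1,\ell(x,y)/h\}.$$

This inequality is trivial for $x\notin B$. Since $Q$ is symmetric, $Q(\xi^2)\le2\rho(h)$.

If $x\in B\setminus B_0$, then $u_k(x)-u_T(x)>h$, so $T\ell(x,x)>h$. Since $Q\ge\frac12\pi\otimes I$, it follows that $\pi(B\setminus B_0)\le2\rho(h)$. Therefore $\pi(B_0^c)\le\pi(B^c)+2\rho(h)$ and

$$\pi(B\setminus A)\le\pi(B_0)-\pi(A_0)+2\rho(h)\le\pi(B_0)\pi(A_0^c)+2\rho(h).$$

Lemma A.1 and $\sinh^2(\theta m)\ge90R$ now give

$$\pi(A_0)\pi(B_0^c)\le\frac1{6R}\pi(B_0)\pi(A_0^c)+C\rho(h).$$

If $\pi(A_0^c)=0$, this implies (10). Otherwise multiply by $R\mu(A_0^c)/\pi(A_0^c)$, which is at most $R^2$, and apply (6) to the left side.

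*Step 2: integration over levels.* Adding the same constant to all the $u_k$ changes neither $\ell$ nor $\mu(u_0)-\pi(u_T)$. We may thus assume that $0$ is a median of $u_0$ under $\mu$.

For $t>0$, apply (10) with the levels $2t/3<t$. Here $\mu(A_0)\le1/2$. If $\pi(B_0)\ge3/4$, then $\mu(A_0)\le\frac23\pi(B_0)$. If not, we divide (10) by $\pi(B_0^c)>1/4$. In both cases

$$\mu(u_0\ge t)\le\tfrac23\pi(u_T>2t/3)+\min\{1,C\rho(t/6)\}.$$

Next apply (10) with the levels $-3t/2<-t$. Here $\mu(A_0)\ge1/2$, so

$$\pi(u_T\le-3t/2)\le\tfrac13\mu(u_0<-t)+\min\{1,C\rho(t/4)\}.$$

Integrating these two inequalities over $t>0$ compares the positive and the negative parts of $u_0$ and $u_T$. We obtain

$$\mu(u_0)-\pi(u_T)\le C\int_0^\infty\min\{1,\rho(h)\}\,\mathrm dh.\tag{11}$$

*Step 3: a linear bound.* The function $\rho$ is continuous and non-increasing, and tends to zero at infinity. Let

$$h_0=\inf\{h>0:\rho(h)\le1\},\qquad J_0=T^2\min(1,\ell/h_0),$$

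with $J_0=T^2\,\mathbb I\{\ell>0\}$ if $h_0=0$. Then $0\le J_0\le T^2$ and $Q(J_0^2)\le T^2$.

If $h_0>0$, then $h_0=h_0\rho(h_0)\le Q(J_0\ell)$. In all cases, direct integration gives

$$T^2\int_{h_0}^\infty\min(1,\ell/h)^2\,\mathrm dh\le2J_0\ell.$$

The integral in (11) is therefore at most $3Q(J_0\ell)$. For a constant $C_1$ that does not depend on the $u_k$,

$$\mu(u_0)-\pi(u_T)\le C_1Q(J_0\ell).\tag{12}$$

*Step 4: separation.* Let $\mathcal G$ be the set of $G\in L^2(Q)^T$ such that

$$G_k\ge0,\qquad\sum_kG_k\le C_1T^2,\qquad\Big\|\sum_kG_k\Big\|_{L^2(Q)}\le C_1T.$$

It is convex, closed and bounded, and hence weakly compact. Let $G_k'$ and $G_k''$ be the $\pi$-densities of the first and second marginals of $G_kQ$. The linear map

$$\partial G=(G_1',\ G_2'-G_1'',\ \ldots,\ G_T'-G_{T-1}'',\ -G_T'')\in L^2(\pi)^{T+1}$$

is continuous, so $\partial\mathcal G$ is convex and weakly compact. The proposition asserts that $\partial\mathcal G$ contains $(\mathrm d\mu/\mathrm d\pi,0,\ldots,0,-1)$.

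If it did not, there would be $u_0,\ldots,u_T\in L^2(\pi)$ with

$$\mu(u_0)-\pi(u_T)>\sup_{G\in\mathcal G}\sum_{k=1}^T\int G_k(x,y)\{u_{k-1}(x)-u_k(y)\}\,Q(\mathrm dx,\mathrm dy).$$

Since $\partial\mathcal G$ is bounded, we may take the $u_k$ bounded. At each $(x,y)$ with $\ell(x,y)>0$, put $G_k=C_1J_0$ for the first index $k$ attaining the maximum in $\ell$. Set all other values to zero. This $G$ belongs to $\mathcal G$ and makes the sum equal to $C_1Q(J_0\ell)$, which contradicts (12). ∎

A direct use of (A2) would bound odds ratios by $D^2\Gamma^{2|k-j|}$. The next lemma removes the factor 2 from the exponent, as the sharp threshold requires.

**Lemma A.2.** *Under (A2), for all $j,k$ and $A\in\mathcal E$,*

$$\pi_j(A)\pi_k(A^c)\le4D^2\Gamma^{|k-j|+1}\pi_k(A)\pi_j(A^c).$$

*Proof.* If $\pi_k(A)\ge1/2$, use $\pi_k(A^c)\le D\Gamma^{|k-j|}\pi_j(A^c)$. If $\pi_j(A^c)\ge1/2$, use $\pi_j(A)\le D\Gamma^{|k-j|}\pi_k(A)$.

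Otherwise there are adjacent indices $i,i'$ between $j$ and $k$ with $\pi_i(A)\le1/2\le\pi_{i'}(A)$. Then

$$\pi_k(A)\ge\frac{1}{2D\Gamma^{|k-i'|}},\qquad\pi_j(A^c)\ge\frac1{2D\Gamma^{|j-i|}}.$$

As $|k-i'|+|j-i|\le|k-j|+1$, the right side of the claimed inequality is at least one. ∎

**Proof of Proposition 3.1.** Constants now depend only on $D$ and $\epsilon$.

*Step 1: construction.* Put

$$m=\Big\lceil\frac{14+\log D}{\epsilon\theta}\Big\rceil,\quad T=m+2,\quad\omega=\lceil1/\theta\rceil,\quad b=T+2\omega,\quad R=8D^2\Gamma^{b+1}.$$

Then $\theta b$, $b/\omega$ and $R$ are at most $C$. Since $\theta<1.4$, we have $\theta(2\omega+3)\le9$. Together with $\theta m\ge1$, this gives

$$90R\le720D^2e^{18}e^{2\theta(1-\epsilon)m}\le720e^{-10}e^{2\theta m}\le\sinh^2(\theta m).$$

Consider a block of times $j,\ldots,j+b$ with $j\in\{1,1+b,1+2b,\ldots\}$. Write $\pi=\pi_{j+b}$, $K=K_{j+b}$ and $Q=Q_{j+b}$. Let

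$$\beta=\frac1{2D\Gamma^b},\qquad\mu=\frac{\pi_j-\beta\pi}{1-\beta}.$$

By (A2), $\pi_j/2\le(1-\beta)\mu\le\pi_j$. Lemma A.2 then shows that $\mu$ satisfies (6). Let $G_1Q,\ldots,G_TQ$ be the flow given by Proposition 3.2.

For each delay $d\in\{0,\ldots,\omega-1\}$, precede this flow by $d$ copies of $\mu\otimes I$ and follow it by $\omega-d$ copies of $\pi\otimes I$. Both of these measures are at most $2RQ$. Averaging over $d$ gives a flow $F'_1,\ldots,F'_{T+\omega}$ from $\mu$ to $\pi$ with

$$F_i'\le(J/\omega+2R)\,Q.$$

Set $F_{j+i}=\beta Q+(1-\beta)F_i'$ for $1\le i\le T+\omega$, and $F_{j+i}=Q$ for the last $\omega$ steps of the block. This is a flow from $\pi_j$ to $\pi_{j+b}$.

Joining the blocks gives measures $F_2,F_3,\ldots$ with marginals $\mu_1=\pi_1,\mu_2,\ldots$. Define $L_{k-1}$ by (5). It depends only on the targets and moves in its block.

For $j<k\le j+b$, assumption (A2) gives $C^{-1}Q\le\pi_{k-1}\otimes K_k\le CQ$. Also $F_k\ge\beta Q$, and hence $\mu_k\ge\beta\pi$. By Proposition 3.2, the density $g_k=\mathrm dF_k/\mathrm d(\pi_{k-1}\otimes K_k)$ and the marginal $\mu_k$ satisfy

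$$0<g_k\le C/\sqrt\gamma,\qquad F_k(g_k)\le C,\qquad\pi_k\le C\mu_k.\tag{13}$$

The measures $\mu_k$ and $\pi_k$ are equivalent. Thus $L_{k-1}$ is admissible, and

$$\overline w_k(x,y)=g_k(x,y)\frac{\mathrm d\pi_k}{\mathrm d\mu_k}(y)\in(0,C/\sqrt\gamma\,].$$

*Step 2: parts (a) and (c).* Fix $n$ and $\psi$. Put $h_n=\psi\,\mathrm d\pi_n/\mathrm d\mu_n$, and let $h_{k-1}(x)$ be the conditional expectation of $h_k(y)$ given $x$ under $F_k$. By (5) and backward induction,

$$\nu_{k,n}=h_k\mu_k,\qquad H_{1,n}=h_1,\qquad H_{k,n}(x,y)=g_k(x,y)h_k(y).$$

The $k$th term of (2) is at most $\int g_k(x,y)h_k(y)^2F_k(\mathrm dx,\mathrm dy)$ for $k\ge2$, and at most $\mu_1(h_1^2)$ for $k=1$. By (13), $|h_k|\le C\|\psi\|_\infty$, and the $k$th term is at most

$$C\min\big\{\|\psi\|_\infty^2,\ \gamma^{-1/2}\mu_k(h_k^2)\big\}.\tag{14}$$

Taking $\psi=1$ proves (a).

Now let $\psi=\varphi-\pi_n(\varphi)$. Then $\mu_k(h_k)=0$ for all $k$, and $\mu_n(h_n^2)\le C\operatorname{var}_{\pi_n}(\varphi)$. Jensen's inequality gives $\mu_{k-1}(h_{k-1}^2)\le\mu_k(h_k^2)$.

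In each of the last $\omega$ steps of a block, $\mu_{k-1}=\mu_k=\pi$ and $h_{k-1}=Kh_k$. The spectrum of $K$ on centred functions lies in $[0,1-\gamma]$, so such a step contracts the second moment by $(1-\gamma)^2$. There are at least $(n-k)/b-2$ complete blocks between $k$ and $n$. Since $b/\omega\le C$ and $\gamma\omega\le1$,

$$\mu_k(h_k^2)\le Ce^{-\gamma(n-k)/C}\operatorname{var}_{\pi_n}(\varphi).$$

Summing the second bound in (14) over $k$ gives the first estimate in (c). For the other estimate, use the first bound in (14) when $n-k\le C\gamma^{-1}\log(1/\gamma)$, and the second bound for the remaining $k$.

*Step 3: part (b).* Take $\psi=1$. By Step 2, $0\le H_{k,n}\le W:=C/\sqrt\gamma$ for all $k\le n$. Put

$$M_{k,n}=z_k\,\pi_k^N\Big(\frac{\mathrm d\nu_{k,n}}{\mathrm d\pi_k}\Big),$$

so that $M_{k,k}=z_k$. For $k\ge2$,

$$M_{k,n}=\frac{z_{k-1}}N\sum_{i=1}^NH_{k,n}\big(Y_k^{(i)},X_k^{(i)}\big),\qquad\int H_{k,n}(x,y)K_k(x,\mathrm dy)=\frac{\mathrm d\nu_{k-1,n}}{\mathrm d\pi_{k-1}}(x).$$

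Given the past, $M_{k,n}$ therefore has mean $M_{k-1,n}$ and variance at most $(W/N)z_{k-1}M_{k-1,n}$. Hence

$$\mathbb E(M_{k,n}^2)\le\mathbb E(M_{k-1,n}^2)+\frac WN\,\mathbb E(M_{k-1,k-1}M_{k-1,n}).$$

Also $\mathbb E(M_{1,n}^2)\le1+W/N$. Induction on $k$ and the Cauchy–Schwarz inequality give $\mathbb E(M_{k,n}^2)\le(1+W/N)^k$ for all $n\ge k$. Taking $k=n$ proves (b). ∎

**Proof of Proposition 4.1.**

*The assumptions.* The kernel $P_k=2K_k-I$ is Markov and reversible, and has no holding probability except at $s_k$. Moreover,

$$\pi_k(x)P_k(x,x+1)=\frac{\pi_k(x)\pi_k(x+1)}{\pi_k(x)+\pi_k(x+1)}=\frac{\sqrt{\pi_k(x)\pi_k(x+1)}}{2\cosh\theta}.\tag{15}$$

If $f(s_k)=0$, the Cauchy–Schwarz inequality gives $\pi_k(fP_kf)\le(1-2\gamma)\pi_k(f^2)$. For a general $f$, it follows that

$$\pi_k\{f(I-P_k)f\}\ge2\gamma\,\pi_k\{(f-f(s_k))^2\}\ge2\gamma\operatorname{var}_{\pi_k}(f).$$

This is (A1).

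Next, $\pi_k\le r^{|s_k-s_j|}\pi_j\le r\,\Gamma^{|k-j|}\pi_j$. The middle expression in (15) is increasing and homogeneous of degree one in $\pi_k$, and $1/2\le K_k(x,x)\le1$. Hence (A2) holds with $D=2r\le28$.

*Mean steps.* Every admissible $L_{k-1}$ moves by at most one unit. The mean step of $K_k$ has absolute value at most $\frac12\tanh\theta\le\theta$, which also covers the kernel (3).

Consider (4) with $v\le1$. By reversibility, $L_{k-1}(y,x)\propto K_k(y,x)\pi_{k-1}(x)/\pi_k(x)$. This kernel equals $K_k(y,\cdot)$ unless $s_k=s_{k-1}+1$ and $y\in\{s_k-1,s_k\}$. In that case the steps $-1,0,1$ have probabilities proportional to $(r^2,2r,1)$ if $y=s_k$, and to $(r,r+r^2,1)$ if $y=s_k-1$. The two means are $-\tanh\theta$ and $-\tanh\theta/(1+r)$.

Thus the backward chain has mean steps at least $-(v-\alpha)$ in cases (a) and (b). The forward chain has mean steps at most $v-\alpha$ in case (c).

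*Tail bounds.* Put $t=n-1$, $S=\{x\ge\alpha t/2-1\}$ and $S'=\{x\ge s_n-\alpha t/4\}$. Then

$$\pi_1(S)\le r^{1-\alpha t/2},\qquad\pi_n(E\setminus S')\le r^{-\alpha t/4}.$$

A path with $x_1\notin S$ and $x_n\in S'$ satisfies $x_n-x_1>(v-\alpha)t+\alpha t/4$. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-\alpha^2t/32}$. The bound holds under the backward chain in cases (a) and (b), and under the forward chain in case (c).

Let $\widetilde\pi_n$ be the law of the backward chain started from $\pi_n$, and let $\eta_n=\pi_1K_2\cdots K_n$. We conclude that $\widetilde\pi_n(x_1\notin S)\le\delta_n$ in cases (a) and (b), and that $\eta_n(S')\le\delta_n$ in case (c).

*The estimate.* The weighted empirical measure of the ancestral paths, multiplied by $z_n$, has expectation $\widetilde\pi_n$. This standard identity follows by induction, because resampling preserves the weighted empirical measure in conditional expectation.

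In cases (a) and (b), the probability that some initial particle lies in $S$ is at most $N\delta_n$. On the complementary event $\Omega$, every ancestral path starts outside $S$. Therefore

$$\mathbb E(z_n\mathbb I_\Omega)\le\widetilde\pi_n(x_1\notin S)\le\delta_n,$$

and Markov's inequality gives $\mathbb P(z_n\ge1/2)\le(N+2)\delta_n$.

In case (c), each final particle has law $\eta_n$. The same argument applies with $\Omega$ the event that no final particle lies in $S'$.

Finally, in cases (a) and (b) with $\delta_n<1$, the first term of (2) and the Cauchy–Schwarz inequality give

$$V_n(1)+1\ge\pi_1(H_{1,n}^2)\ge\frac{\widetilde\pi_n(x_1\in S)^2}{\pi_1(S)}\ge\frac{(1-\delta_n)^2}{\delta_n}.\qquad∎$$
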